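\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools,enumerate}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Herm}{Herm}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\Un}{U}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\GD}{GD}
\DeclareMathOperator{\mc}{mc}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
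\newcommand{\hW}{\widehat{W}}

\begin{document}
\title[Obstructions to computable Riemannian distances]{Obstructions to computable Riemannian distances for positive semidefinite matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Riemannian metric on positive semidefinite (PSD) matrices of fixed rank should ideally be complete, be independent of the orthonormal basis, and have an efficiently computable distance. This paper shows that these demands conflict for whole classes of metrics. We study \emph{natural metrics}: families of Riemannian metrics, one for each size and rank, which are invariant under unitary conjugation and compatible with direct sums. \emph{(1)} We prove that the distance of a natural metric is NP-hard to compute to inverse polynomial accuracy, the rank being part of the input, in each of the following cases: the metric restricts to the affine-invariant metric on positive definite matrices; its distance extends and dominates the Grassmann distance; it is complete and has a semialgebraic kernel. This covers the metrics of Bonnabel--Sepulchre and of Vandereycken--Absil--Vandewalle. \emph{(2)} We prove that the squared distance of a complete natural metric is never additive over direct sums. \emph{(3)} We prove that the geometric distance of Liu and Ye, built from the two geodesic distances, is NP-hard to compute when right principal angles are allowed.
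\end{abstract}
\maketitle

\section{Introduction}
Covariance matrices, kernel matrices and density matrices are often of low rank, and methods that average, interpolate or classify them require a geometry on the manifold $\Herm^+_{n,r}$ of $n\times n$ positive semidefinite (PSD) matrices of rank $r$. This manifold fibers over the Grassmannian $\Gr(r,n)$, with the cone $\Herm_r^{++}$ of positive definite (PD) matrices as its fiber. The base and the fiber carry complete invariant Riemannian metrics whose distances, the Grassmann distance $d$ and the affine-invariant distance $\delta$, are read off from singular values. This raises the question: \emph{is there an equally good Riemannian metric on the total space?}

Each existing proposal gives up something. The metric of Bonnabel and Sepulchre \cite{BS09} is complete, but its distance is replaced in practice by the length of a quasi-geodesic, which violates the triangle inequality. The metric of Vandereycken, Absil and Vandewalle \cite{VAV13} is complete and has an explicit exponential map, but no formula is known for the geodesic between two given points. The Bures--Wasserstein metric \cite{MA20} has a simple distance and is incomplete. The Cholesky geometry of \cite{NXS} is complete and explicit, but it is not invariant and is defined only on a dense open subset.

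Liu and Ye \cite{LY23} use the bundle structure to combine $d$ and $\delta$ into a \emph{geometric distance} $\GD_{d,\delta}$ between PSD matrices of arbitrary sizes and ranks. It is not a distance function, but it is given by explicit formulae unless some principal angle between the two images equals $\pi/2$. In that degenerate situation an optimization over a unitary group remains. To see where it comes from, consider
\[
A=\diag(a,a',0,0),\qquad B=\diag(0,0,b,b').
\]
The shortest geodesics from $\im A$ to $\im B$ are parametrized by $\Un(2)$. One of them carries $a$ to $b$, another carries $a$ to $b'$, and only the fiber can decide between them.

In this paper, we show that this degenerate situation is the source of a general obstruction. We work with \emph{natural metrics} (cf.\ Definition~\ref{def:natural}): families of Riemannian metrics on all the $\Herm^+_{n,r}$, real or complex, which are unitarily invariant and compatible with direct sums. Such a family is determined by an arbitrary smooth positive symmetric kernel $\phi$ in two eigenvalues (cf.\ Lemma~\ref{lem:normal}). The metrics of \cite{BS09,VAV13,MA20} are all natural.

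On the computational side, our main result (cf.\ Theorem~\ref{thm:main}) is that it is NP-hard to decide which of $B,B'\in\Herm^+_{2r,r}$ is closer to $A\in\Herm^+_{2r,r}$, for \emph{every} natural metric that satisfies one of the following conditions:
\begin{enumerate}[(a)]
\item On PD matrices it is the affine-invariant or the log-Euclidean metric. Nothing is assumed about the cost of moving the image.
\item Its distance is at least the Grassmann distance between the images, with equality for orthogonal projections. Alternatively, it is complete and its distance is at least a positive multiple of the Grassmann distance.
\item It is complete and its kernel is semialgebraic.
\end{enumerate}
Here $r$ is part of the input. The hard instances are well conditioned on their images, and their two distances differ by an inverse polynomial. Thus, unless $\mathrm P=\mathrm{NP}$, no natural metric extends the affine-invariant geometry to singular matrices with an efficiently computable distance. The same reduction shows that $\GD_{d,\delta}$ is NP-hard to compute in the degenerate situation (cf.\ Theorem~\ref{thm:GD}).

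On the theoretical side, we attach a \emph{coupling constant} $\gamma$ to a geodesic of rank one matrices that turns through a right angle. It vanishes for the Bures--Wasserstein metric, whereas every complete natural metric has a geodesic with $\gamma>0$. It follows that the squared distance of a complete invariant family is never additive over direct sums (cf.\ Theorem~\ref{thm:pythagoras}), unlike $d^2$, $\delta^2$ and any other trace of a matrix expression. Under the conditions above, we then determine the distance between $r$-fold copies of the endpoints of a suitable such geodesic, to second order in a perturbation (cf.\ Theorem~\ref{thm:expansion}). The main difficulty is to control all competing curves for a metric about which almost nothing is known.

Several earlier results are related to ours. Kernel metrics on PD matrices are studied in \cite{HP09,TP23}. Wang and Lim \cite{WL26} prove that the distance of the canonical metric on the Stiefel manifold has no closed form in general. Quadratic optimization over Grassmannians is NP-hard \cite{LLY}, and so are the unbalanced Procrustes problem \cite{Shu26} and orthogonal trace minimization with a linear term \cite{RankOne}. Our Lemma~\ref{lem:cut} is a variant of the last two results, and we claim no novelty for the hardness of such problems over $\mathbb R$. We know of no earlier hardness result in the literature for a Riemannian distance on $\Herm^+_{n,r}$.

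\section{Preliminaries and notations}
\subsection{Matrices and subspaces}
The ground field is $\mathbb R$ or $\mathbb C$, and $\Un(n)$ is the orthogonal or unitary group accordingly. We write $\langle X,Y\rangle=\re\tr(X^*Y)$ and $\sym X=(X+X^*)/2$. The Frobenius norm is $\|\cdot\|$, the trace norm is $\|\cdot\|_1$, and $P_A$ is the orthogonal projection onto $\im A$. A \emph{frame} is an $n\times r$ matrix $U$ with $U^*U=I$. A curve of frames is \emph{horizontal} if $U^*\dot U=0$. Every smooth curve in $\Gr(r,n)$ has a unique horizontal lift with a prescribed initial frame. Curves are parametrized by $[0,1]$, integrals are taken over $[0,1]$, and $[u]\coloneqq u(1)-u(0)$.

In an eigenbasis of a Hermitian matrix $H(t)$ with eigenvalues $x_i$, the Daleckii--Krein formula \cite[Chapter~V]{Bhatia97} reads
\begin{equation}\label{eq:DK}
\Bigl(\frac{d}{dt}\psi(H)\Bigr)_{ij}=\frac{\psi(x_i)-\psi(x_j)}{x_i-x_j}\,\dot H_{ij},
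\end{equation}
where the quotient means $\psi'(x_i)$ if $x_i=x_j$.

We set $\delta(C,D)=\|\log(C^{-1/2}DC^{-1/2})\|$. For two subspaces with principal angles $\theta_i$, we set $d=(\sum_i\theta_i^2)^{1/2}$ and $d_1=\sum_i\theta_i$. Both are distance functions on $\Gr(r,n)$ \cite{QZL05}. The corresponding projections satisfy $\|P-P'\|_1=2\sum_i\sin\theta_i$. Hence, for projections $P,P'$ and for a Lipschitz curve $P(t)$ of projections,
\begin{equation}\label{eq:d1}
d_1(P,P')\le\|P-P'\|_1,\qquad d_1(P(0),P(1))\le\frac12\int\|\dot P\|_1 .
\end{equation}

\subsection{Natural metrics}
\begin{definition}[natural metric]\label{def:natural}
A \emph{natural metric} $g$ is a family of smooth Riemannian metrics on the manifolds $\Herm^+_{n,r}$, $0\le r\le n$, such that:
\begin{enumerate}
\item[(N1)] $A\mapsto QAQ^*$ is an isometry for each $Q\in\Un(n)$;
\item[(N2)] $(A,A')\mapsto A\oplus A'$ pulls $g$ back to the product metric on $\Herm^+_{n,r}\times\Herm^+_{n',r'}$.
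\end{enumerate}
We denote the Riemannian distance by $\dist_g$, and call $g$ \emph{complete} if all its members are complete.
\end{definition}
Condition (N2) concerns metric tensors only. It says nothing about distances between direct sums. The first part of the next lemma is a semidefinite analogue of the description of kernel metrics in \cite{TP23}.

\begin{lemma}\label{lem:normal}
Let $g$ be a natural metric.
\begin{enumerate}[(a)]
\item There is a positive symmetric function $\phi$, the \emph{kernel} of $g$, smooth on $(0,\infty)^2$ and on $(0,\infty)\times\{0\}$, such that $g_A(X,X)=\sum_{i,j}\phi(\lambda_i,\lambda_j)|X_{ij}|^2$ at $A=\diag(\lambda_1,\dots,\lambda_n)$. Terms with $\lambda_i=\lambda_j=0$ do not occur.
\item Let $\xi$ be a primitive of $\phi(\lambda,\lambda)^{1/2}$ and let $J=\xi((0,\infty))$. For $x=\xi(\lambda)$ and $x'=\xi(\lambda')$ put
\[
f(x)=2\lambda^2\phi(\lambda,0),\qquad \kappa(x,x')=\phi(\lambda,\lambda')\Bigl(\frac{\lambda-\lambda'}{x-x'}\Bigr)^2,\qquad \kappa(x,x)=1 .
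\]
If $A(t)=U(t)\,\xi^{-1}(H(t))\,U(t)^*$ with $U$ horizontal, then in an eigenbasis of $H$
\begin{equation}\label{eq:normal}
g_A(\dot A,\dot A)=\tr\bigl(f(H)\dot U^*\dot U\bigr)+\sum_{i,j}\kappa(x_i,x_j)|\dot H_{ij}|^2 .
\end{equation}
\item The metric $g$ is complete if and only if $J=\mathbb R$.
\end{enumerate}
\end{lemma}
\begin{proof}
The tangent space at a diagonal $A$ is the sum of its diagonal part and of the subspaces supported on the pairs of entries $\{(i,j),(j,i)\}$. Diagonal sign matrices fix $A$ and act on these summands by distinct characters, so the summands are orthogonal. By (N1) and (N2), the metric on an off-diagonal summand is that of the $2\times2$ block $\diag(\lambda_i,\lambda_j)$, and it depends only on $|X_{ij}|$. The diagonal part splits into $1\times1$ blocks. The two coefficients agree when $\lambda_i=\lambda_j$, because $\diag(1,-1)$ is conjugate to $\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. This proves (a).

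For (b), put $S=\xi^{-1}(H)$, insert $\dot A=\dot USU^*+US\dot U^*+U\dot SU^*$ into (a), and apply \eqref{eq:DK}. For (c), note that $\Herm^+_{1,1}$ is isometric to $J$. Conversely, the ordered eigenvalues of $H$ are $1$-Lipschitz by \eqref{eq:normal}, so bounded sets are relatively compact if $J=\mathbb R$.
\end{proof}

Our hardness result applies under any one of the following hypotheses, in which $c>0$ is a constant.
\begin{enumerate}
\item[(H1)] $\dist_g(A,B)\ge d(\im A,\im B)$ always holds, with equality for orthogonal projections.
\item[(H2)] $g$ is complete and $\dist_g(A,B)\ge c\,d(\im A,\im B)$ always holds.
\item[(H3)] $g$ is complete and $\kappa(x,x')(x-x')^2\ge c\min\{1,(x-x')^2\}$ for all $x,x'$.
\item[(H4)] $g$ is complete and $\phi$ is semialgebraic.
\end{enumerate}
By rotating a rank one matrix, we see that (H1) gives $f\ge1=f(\xi(1))$ and that (H2) gives $f\ge c^2$.

\begin{example}\label{ex:metrics}
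Hypothesis (H3) involves only the restriction of $g$ to PD matrices. It holds if this restriction is the affine-invariant metric, $\phi=1/(\lambda\lambda')$, or the log-Euclidean metric, since then $\xi=\log$ and $\kappa\ge1$.

The metric of \cite{BS09} has $\phi=k/(\lambda\lambda')$ and $\phi(\lambda,0)=1/(2\lambda^2)$, where $k>0$. The metric of \cite{VAV13} is $g_A(X,X)=\min\{\|Y\|^2:YA+AY^*=X\}$, whose kernel is $1/(2\lambda^2+2\lambda'^2)$. Both satisfy (H4). The Bures--Wasserstein metric has $\phi=1/(2\lambda+2\lambda')$, $J=(0,\infty)$ and $f(x)=x^2$.
\end{example}

\subsection{Convention on estimates}
We need estimates that are polynomial in the rank $r\ge2$. The letter $C$ in an exponent denotes a constant depending only on $g$, which may change from line to line. We write $\cO(x)$ for a quantity of norm at most $r^Cx$. In particular, $\cO(1)$ means polynomially bounded in $r$. A positive parameter is \emph{small} if it is at most $r^{-C}$ for a sufficiently large $C$.

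\section{Geodesics of rank one matrices}
\subsection{The coupling constant}
By \eqref{eq:normal}, a rank one matrix whose image turns in a real plane moves on the surface
\[
\Sigma=\bigl(J\times\mathbb R,\ dx^2+f(x)\,d\theta^2\bigr).
\]
A curve $(y,\theta)$ is a geodesic of $\Sigma$ if and only if
\begin{equation}\label{eq:geodesic}
f(y)\dot\theta=\mu\ \text{ is constant},\qquad 2\ddot y=f'(y)\dot\theta^2 .
\end{equation}
We only consider geodesics with $\mu>0$. The second order term of the energy of $(y+h,\theta+b)$ is
\begin{equation}\label{eq:Q}
Q(h,b)=\int\Bigl(\dot h^2+\tfrac12f''\dot\theta^2h^2+2f'\dot\theta h\dot b+f\dot b^2\Bigr)
=Q_0(h)+\int f\Bigl(\dot b+\frac{f'\dot\theta}{f}h\Bigr)^2,
\end{equation}
where $Q_0(h)=\int\bigl(\dot h^2-\frac12\mu^2(1/f)''h^2\bigr)$. Here and below, $f$ and its derivatives are evaluated at $y$ when no argument is shown. We call the geodesic \emph{stable} if $Q$ is positive definite on pairs $(h,b)$ vanishing at both endpoints. In that case we may write
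\begin{equation}\label{eq:coupling}
\min\{Q(h,b):h(0)=h_0,\ h(1)=h_1,\ b(0)=b(1)=0\}=\alpha_0h_0^2+\alpha_1h_1^2-2\gamma h_0h_1,
\end{equation}
and the minimizer is smooth and linear in $(h_0,h_1)$. We call $\gamma$ the \emph{coupling constant}.

\begin{lemma}\label{lem:coupling}
If a stable geodesic satisfies $\dot y(0)\dot y(1)\ge0$, then $\gamma>0$.
\end{lemma}
\begin{proof}
The lines $\theta=\text{const}$ are geodesics with arc length $x$. So the second variation formula \cite{doCarmo} has no boundary term, and $Q(h,b)$ is the index form of $Y=h\partial_x+b\partial_\theta$. Let $e_1$ be the unit tangent. As $\dot\theta>0$, we can orient the unit normal $e_2$ so that $\partial_x=\cos\omega\,e_1+\sin\omega\,e_2$ with $\sin\omega>0$. The sign of $\cos\omega$ is that of $\dot y$. For $Y=Y_1e_1+Y_2e_2$, the index form is
\[
\int\dot Y_1^2+\int(\dot Y_2^2-RY_2^2),
\]
where $R$ is the Gaussian curvature times the squared speed. The first integral has minimum $(Y_1(1)-Y_1(0))^2$. The minimum of the second has mixed term $-2Y_2(0)Y_2(1)/j(1)$, where $\ddot j+Rj=0$, $j(0)=0$ and $\dot j(0)=1$. Stability gives $j>0$ on $(0,1]$. Therefore
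\begin{equation}\label{eq:gamma}
\gamma=\cos\omega(0)\cos\omega(1)+\frac{\sin\omega(0)\sin\omega(1)}{j(1)},
\end{equation}
which is positive under our assumption.
\end{proof}
For the Bures--Wasserstein metric, $\Sigma$ is the flat plane in polar coordinates. Then $j(1)=1$, and \eqref{eq:gamma} gives $\gamma=\cos[\theta]$, which vanishes at a right angle.

\subsection{Failure of additivity}
\begin{theorem}[failure of additivity]\label{thm:pythagoras}
Let $g$ be a family of complete Riemannian metrics on the manifolds $\Herm^+_{n,r}$ satisfying \emph{(N1)}. Then the identity
\begin{equation}\label{eq:pythagoras}
\dist_g^2(A\oplus A',B\oplus B')=\dist_g^2(A,B)+\dist_g^2(A',B')
\end{equation}
fails for some $A,B\in\Herm^+_{n,r}$ and $A',B'\in\Herm^+_{n',r'}$.
\end{theorem}
\begin{proof}
Suppose that \eqref{eq:pythagoras} always holds. Then (N2) holds, so $g$ is natural and $J=\mathbb R$. The space $\Herm^+_{2,1}$ is a warped product of $J$ and $\Gr(1,2)$. Hence
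\[
e(x_0,x_1)\coloneqq\dist_g^2\bigl(\diag(\xi^{-1}(x_0),0),\ \diag(0,\xi^{-1}(x_1))\bigr)
\]
is the squared distance in $\Sigma$ from $(x_0,0)$ to $(x_1,\pi/2)$. We form the direct sum of two such pairs and exchange the second and fourth coordinates. By (N1) and \eqref{eq:pythagoras},
\begin{equation}\label{eq:separable}
e(x_0,x_1)+e(x_0',x_1')=e(x_0,x_1')+e(x_0',x_1).
\end{equation}

Since $\Sigma$ is complete, there is a minimizing geodesic $(y,\theta)$ from $(0,0)$ to $(0,4)$. The normal component of the Killing field $\partial_\theta$ is a Jacobi field proportional to $\sqrt{f}\,\dot y$. Thus $\dot y$ either vanishes identically or has at most one zero in $(0,1)$. As $4>\pi$, some interior subarc has $[\theta]=\pi/2$ and $y$ monotone. An interior subarc of a minimizing geodesic is stable, and its endpoints are not cut points of each other. So $e$ is smooth near the corresponding pair $(x_0,x_1)$, with second order Taylor term \eqref{eq:coupling}. By Lemma~\ref{lem:coupling} its mixed derivative is $-2\gamma\ne0$, which contradicts \eqref{eq:separable}.
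\end{proof}

\subsection{Reference geodesics}
For the hardness result we need a geodesic with $\gamma>0$ whose $r$-fold direct sum is still minimizing, in a quantitative sense. To \emph{normalize $g$ at} $x_*\in J$ means to multiply $g$ by $1/f_*$, where $f_*=f(x_*)$, and to shift $\xi$ so that $x_*$ becomes $0$. The new coordinate is $(x-x_*)/\sqrt{f_*}$. The values of $f$ are divided by $f_*$ and those of $\kappa$ are unchanged. For a normalized metric and $\mu>0$, we put
\[
v=\min\{1/f,4\},\qquad \cS(x)=\int\bigl(\dot x^2-\mu^2v(x)\bigr).
\]
Where $f>1/4$, this is the classical Routh reduction of the energy on $\Sigma$: its critical points solve \eqref{eq:geodesic}, and its second variation is $Q_0$. If $y$ is such a critical point and $x=y+h$ is any $H^1$ curve in $J$, integration by parts gives
\begin{equation}\label{eq:excess}
\mathcal E(x)\coloneqq\cS(x)-\cS(y)-2[\dot yh]=\int\dot h^2-\mu^2\int\bigl(v(x)-v(y)-v'(y)h\bigr).
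\end{equation}

\begin{proposition}[existence of a reference geodesic]\label{prop:reference}
Assume one of \emph{(H1)--(H4)} and let $r\ge2$. After a normalization with $f_*^{\pm1}=\cO(1)$, there are $\ell\in[100,\infty]$ and a stable geodesic $(y,\theta)$ of $\Sigma$ with the following properties.
\begin{enumerate}[(i)]
\item We have $f\ge1/4$ on $J\cap[-\ell,\ell]$. Moreover, either $\ell\ge40\sqrt r$, or
\begin{equation}\label{eq:kappa}
\kappa(x,x')(x-x')^2\ge10^4\min\{1,(x-x')^2/\ell^2\}\quad\text{for all }x,x' .
\end{equation}
\item We have $\theta(0)=0$, $\theta(1)=\pi/2$, $|y|<5$, $0<\mu<5$ and $\cS(y)\le50$.
\item We have $\gamma>0$. The numbers $\gamma^{\pm1}$ and $\mu^{-1}$ are $\cO(1)$, and so are the $C^1$ norms of $y$ and of the minimizers in \eqref{eq:coupling} for $|h_0|,|h_1|\le1$.
\item If $\eta$ is small and $|h(0)|,|h(1)|\le\eta$, then $\mathcal E(y+h)\ge r^{-C}\int\dot h^2-\cO(\eta^2)$.
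\item The numbers $\lambda_0=\xi^{-1}(y(0))$ and $\lambda_1=\xi^{-1}(y(1))$ are rational, have numerators and denominators $\cO(1)$, and are computable in time polynomial in $r$. Within $r^{-C}$ of them, $\xi'$, $1/\xi'$ and $\xi''$ are $\cO(1)$. Within $r^{-C}$ of the range of $y$, the $C^3$ norm of $f$ and the $C^1$ norm of $\kappa$ are $\cO(1)$.
\end{enumerate}
\end{proposition}
\begin{proof}
In Cases 1 and 2 the data will not depend on $r$, so the polynomial bounds in (iii) and (v) are automatic.

\emph{Case 1: (H1) holds.} We normalize at $\xi(1)$ and take $\ell=\infty$, $\mu=\pi/2$ and $y=0$. Since $v$ is maximal at $0$, both $Q_0(h)$ and $\mathcal E(h)$ are at least $\int\dot h^2$. This gives stability and (iv), and Lemma~\ref{lem:coupling} gives $\gamma>0$.

\emph{Case 2: $g$ is complete, and either $\inf f>0$ or (H3) holds.} This includes (H2). If $\inf f>0$, we normalize at a point with $f_*\le4\inf f$ and take $\ell=\infty$. Otherwise we assume $c\le1$ in (H3), set $\ell=100/\sqrt c$, and pick $a$ with $\ell\sqrt{f(a)}\le1$. As in Ekeland's principle \cite{Ekeland}, let $x_*$ minimize $\sqrt{f(x)}+|x-a|/(2\ell)$ on $\mathbb R$. Then
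\[
f_*\le\ell^{-2},\qquad \sqrt{f(x)}\ge\sqrt{f_*}-\frac{|x-x_*|}{2\ell}\quad\text{for all }x.
\]
After normalizing at $x_*$, the second inequality gives $f\ge1/4$ on $[-\ell,\ell]$, and the first turns (H3) into \eqref{eq:kappa}. So (i) holds in both situations.

Let $z$ minimize $\cS$ for $\mu=4$ among curves vanishing at both endpoints. It exists because $v$ is bounded and continuous on $J=\mathbb R$. From $\cS(z)\le\cS(0)=-16$ we get $\int\dot z^2\le48$, hence $|z|\le\sqrt{12}<4$. We also get that the angle $4\int v(z)$ swept by the corresponding geodesic is at least $4>\pi$.

On each compact subinterval of $(0,1)$, the curve $z$ is the only minimizer with its boundary values, and its second variation is positive definite. Indeed, a second minimizer extended by $z$, or a null vector extended by zero, would be a minimizer on $[0,1]$ of $\cS$ or of $Q_0$. It would then violate uniqueness for the corresponding Euler--Lagrange equation. Since $\dot z$ solves the Jacobi equation, it therefore vanishes identically or has at most one zero in $(0,1)$. So on some $[t_0,t_1]\subset(0,1)$ the curve $z$ is monotone and sweeps the angle $\pi/2$. We reparametrize this piece affinely by $[0,1]$ and call it $y$. It is the unique minimizer of $\cS$ with its boundary values for $\mu=4(t_1-t_0)$, its form $Q_0$ is positive definite, and $\cS(y)\le48$. By \eqref{eq:Q} and Lemma~\ref{lem:coupling}, the geodesic is stable and $\gamma>0$.

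Next we make the endpoints rational. By uniqueness, minimizers for nearby boundary values and nearby $\mu$ are close to $y$ in $H^1$. By the implicit function theorem they are unique and depend smoothly on these parameters, so $Q_0$ stays positive definite and $\gamma$ stays positive. Fix the boundary values and let $\mu<\mu'$. Testing each of the two minimizers against the other gives $\int v(y_\mu)\le\int v(y_{\mu'})$, so the angle $\mu\int v(y_\mu)$ is strictly increasing in $\mu$. By the intermediate value theorem, all boundary values close to the original ones admit a nearby $\mu$ with angle $\pi/2$. We choose them so that $\lambda_0,\lambda_1\in\mathbb Q$, and keep the names $y$ and $\mu$.

It remains to prove (iv). Note that $\sup|h|\le\eta+(\int\dot h^2)^{1/2}$. If $\int\dot h^2$ is below a suitable constant, then $\mathcal E(y+h)$ differs from $Q_0(h)$ by a bounded multiple of $\sup|h|^3$. In this range (iv) follows from the positive definiteness of $Q_0$, after subtracting from $h$ the affine function with the same boundary values. If $\int\dot h^2$ is above a suitable constant, (iv) follows from \eqref{eq:excess} because $v$ is bounded. In the remaining range $\mathcal E$ has a positive lower bound for small $\eta$. Otherwise we would obtain a minimizing sequence for $\cS$ that does not converge to the unique minimizer $y$ in $H^1$.

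\emph{Case 3: (H4) holds and $\inf f=0$.} The semialgebraic function $f(\xi(\lambda))=2\lambda^2\phi(\lambda,0)$ then tends to zero like a power of $\lambda$ at one of the ends $0,\infty$. We use Puiseux expansions at that end \cite{BCR}. The semialgebraic function $\lambda\xi'(\lambda)$ is bounded away from zero there, because $\xi$ is unbounded. Since $d/dx=(\lambda\xi')^{-1}\lambda\,d/d\lambda$, the ratios $f'/f$, $f''/f$ and $f'''/f$ are bounded near that end.

We normalize at $\xi(\lambda_*)$, where $\lambda_*=r^{-a_0}$ or $r^{a_0}$ according to the end, and $a_0$ is a large integer depending only on $g$. Then $f_*^{\pm1}=\cO(1)$. The normalized $f$ is at least $1/2$ on $[-\ell,\ell]$, where $\ell$ is a fixed multiple of $f_*^{-1/2}$, and its distance from $1$ in $C^3[-5,5]$ is at most a fixed multiple of $f_*^{1/2}$. By increasing $a_0$ we make $\ell\ge100\sqrt r$ and make this distance as close to zero as we like, uniformly in $r\ge2$.

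For $1\le\mu\le2$, the minimizers of $\cS$ with zero boundary values satisfy $|x|<2$, and $\cS$ is strictly convex on curves in $[-5,5]$. So the minimizer is unique, continuous in $\mu$, and close to $0$ in $C^2$. Its angle is close to $\mu$, hence equals $\pi/2$ for some $\mu$. This defines $y$, with $\lambda_0=\lambda_1=\lambda_*$. The coefficients of $Q$ are uniformly close to those of $\int(\dot h^2+\dot b^2)$, which has coupling constant $1$. This gives stability and (iii).

If $y+h$ stays in $[-5,5]$, then (iv) follows from \eqref{eq:excess} and the smallness of $v''$. Otherwise $\int\dot h^2\ge64$, and (iv) follows from \eqref{eq:excess}, the bound $\mu^2v\le16$ and the smallness of $v'(y)$. Finally, $\xi^{-1}([-5,5])\subseteq[\lambda_*/2,2\lambda_*]$. The suprema of $\phi^{\pm1}$ and of their derivatives over $[\lambda_*/2,2\lambda_*]^2$ are semialgebraic in $\lambda_*$, hence $\cO(1)$. This proves (v).
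\end{proof}

\section{Distance between matrices with almost orthogonal images}\label{sec:expansion}
In this section we fix the normalization and the geodesic of Proposition~\ref{prop:reference}. Let $n\ge2r$ and let $\eta$ be small. Given frames $U_0,V$ and Hermitian $r\times r$ matrices $h_0,h_1$ with
\begin{equation}\label{eq:data}
\|h_0\|\le\eta,\qquad\|h_1\|\le\eta,\qquad\|U_0^*V\|\le\eta^2,
\end{equation}
we consider
\begin{equation}\label{eq:AB}
A=U_0\,\xi^{-1}(y(0)I+h_0)\,U_0^*,\qquad B=V\,\xi^{-1}(y(1)I+h_1)\,V^* .
\end{equation}
A smooth curve from $A$ to $B$ can be written as $U\xi^{-1}(H)U^*$, with $U$ horizontal and $U(0)=U_0$. We put $h=H-yI$. For some $T\in\Un(r)$ we then have
\[
U_1\coloneqq U(1)=VT,\qquad h(0)=h_0,\qquad h(1)=T^*h_1T .
\]
Let $E$ be the energy of the curve, that is, the integral of \eqref{eq:normal}. Its infimum is $\dist_g^2(A,B)$. We compare it with
\[
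E_1\coloneqq r\int(\dot y^2+f\dot\theta^2)+2[\dot y\tr h]=r\bigl(\cS(y)+\mu\pi\bigr)+2\dot y(1)\tr h_1-2\dot y(0)\tr h_0,
\]
which does not depend on the curve.

\subsection{Localization of short curves}
If $\inf f=0$, a curve might send a few eigenvalues to a region where turning is cheap, and pass all directions of the image through those few eigenvectors. The cutoff in the next proof excludes this shortcut.

\begin{lemma}\label{lem:local}
If $E\le E_1+\cO(\eta^2)$, then $h=\cO(\eta)$ in $H^1$.
\end{lemma}
\begin{proof}
The ordered eigenvalues $x_1(t),\dots,x_r(t)$ of $H(t)$ are Lipschitz. For almost every $t$, we choose an eigenbasis that diagonalizes the compression of $\dot H$ to each eigenspace and has $\dot H_{ii}=\dot x_i$. The second term of \eqref{eq:normal} then equals $\sum_i\dot x_i^2+\rho^2$, where $\rho^2=\sum_{i\ne j}\kappa(x_i,x_j)|\dot H_{ij}|^2$.

Let $\Pi(t)$ be the spectral projection of $H(t)$ for $[-\ell,\ell]$. We apply the inequality $f(x_i)s^2\ge2\mu s-\mu^2/f(x_i)$ to the norms of the columns of $\dot U$ with $|x_i|\le\ell$. The trace norm is at most the sum of the column norms, so
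\begin{equation}\label{eq:routh}
E\ge2\mu\int\|\dot U\Pi\|_1+\sum_i\cS(x_i)+\int\rho^2 .
\end{equation}

Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-\ell/2,\ell/2]$, vanishes outside $[-\ell,\ell]$, and has $|\chi'|\le3/\ell$. If $\ell=\infty$, take $\chi=1$. Put
\[
X=U\chi(H)U^*,\qquad\Omega=\dot U\Pi U^*-U\Pi\dot U^*,\qquad F=\frac{d}{dt}\chi(H).
\]
Then $X(0)=P_A$ and $X(1)=P_B$. Since $U^*\dot U=0$ and $\Pi\chi(H)=\chi(H)$, we have $\dot X=\Omega X-X\Omega+UFU^*$. Let $G$ be the unitary solution of $\dot G=\Omega G$ with $G(0)=I$, and let $P=GP_AG^*$. Differentiating $G^*XG$ gives $\|P_B-P(1)\|_1\le\int\|F\|_1$. Moreover $\dot P$ is the commutator of $\Omega$ with $P-I/2$, so $\|\dot P\|_1\le\|\Omega\|_1\le2\|\dot U\Pi\|_1$. Now \eqref{eq:d1} and \eqref{eq:data} yield
\begin{equation}\label{eq:turn}
\int\|\dot U\Pi\|_1+\int\|F\|_1\ge d_1(P_A,P_B)\ge\frac{r\pi}{2}-\cO(\eta^2).
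\end{equation}

Call an index $i$ \emph{bad} if $\sup_t|x_i(t)|\ge\ell/2$. Let $m$ be the number of bad indices, and put $\tau=\rho^2+\sum_{i\text{ bad}}\dot x_i^2$. We claim that
\begin{equation}\label{eq:F}
2\mu\|F\|_1\le\tau/2+m .
\end{equation}
Suppose first that $\ell\ge40\sqrt r$. Since $E\le67r$, we have $|x_i|\le6+\sqrt{67r}<\ell/2$, so $F=0$. Otherwise \eqref{eq:kappa} holds. By \eqref{eq:DK}, $F_{ij}=0$ unless $i$ or $j$ is bad, so $F$ has rank at most $2m$. Also $|\chi(x)-\chi(x')|^2\le9\min\{1,(x-x')^2/\ell^2\}$. Together with \eqref{eq:kappa} and $\ell\ge100$, this gives $\|F\|^2\le9\cdot10^{-4}\tau$. Hence $2\mu\|F\|_1\le0.3\sqrt{2m\tau}$, which proves \eqref{eq:F}.

Combining \eqref{eq:routh}, \eqref{eq:turn} and \eqref{eq:F}, we obtain
\[
\cO(\eta^2)\ge\frac12\int\rho^2+\sum_{i\text{ not bad}}\mathcal E(x_i)+\sum_{i\text{ bad}}\Bigl(\mathcal E(x_i)-\frac12\int\dot x_i^2-1\Bigr).
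\]
The boundary values of each $x_i$ are within $\eta$ of those of $y$, so Proposition~\ref{prop:reference}(iv) applies to the first sum. A bad eigenvalue travels a distance of at least $44$, so each term of the second sum is at least $44^2/2-100-50-2>1$. Hence there is no bad index, and both $\int\rho^2$ and $\sum_i\int(\dot x_i-\dot y)^2$ are $\cO(\eta^2)$. In particular $h=\cO(\eta)$ uniformly, and thus $\kappa(x_i,x_j)\ge1/2$. The lemma follows from $\|\dot h\|^2\le\sum_i(\dot x_i-\dot y)^2+2\rho^2$.
\end{proof}

\subsection{Expansion of the distance}
We compare $U$ with a quarter turn from $U_0$ to $U_1$. Put
\[
W=U_0\cos\theta+U_1\sin\theta,\quad\hW=-U_0\sin\theta+U_1\cos\theta,\quad Z=U-W,\quad b=\sym(\hW^*Z).
\]
Both $Z$ and $b$ vanish at the endpoints. We have $\dot W=\dot\theta\hW$ and $\frac{d}{dt}\hW=-\dot\theta W$, and by \eqref{eq:data},
\begin{equation}\label{eq:WW}
W^*W-I,\quad\hW^*\hW-I,\quad W^*\hW\quad\text{are }\cO(\eta^2)\text{ in }C^1 .
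\end{equation}
Consider the quadratic form $\cB(Y)=\int f(\|\dot Y\|^2-\dot\theta^2\|Y\|^2)$ and its bilinear form $\cB(\cdot,\cdot)$. In the variable $\theta$ it is $\mu\int_0^{\pi/2}(\|dY/d\theta\|^2-\|Y\|^2)\,d\theta$. If $Y$ vanishes at the endpoints, Wirtinger's inequality and $f\ge1/4$ give
\begin{equation}\label{eq:wirtinger}
\cB(Y)\ge\frac34\int f\|\dot Y\|^2\ge\frac3{16}\int\|\dot Y\|^2 .
\end{equation}
We extend $Q$ to pairs of Hermitian matrix curves by summing it over the coordinates in a real orthonormal basis of the Hermitian matrices.

\begin{lemma}\label{lem:taylor}
Suppose that $h=\cO(\eta)$ in $H^1$.
\begin{enumerate}[(a)]
\item If $E\le E_1+\cO(\eta^2)$, then $Z=\cO(\eta)$ in $H^1$.
\item If $Z=\cO(\eta)$ in $H^1$, then
\[
E=E_1-2\mu\langle U_0,U_1\rangle+Q(h,b)+\cB(Z-\hW b)+\cO(\eta^3).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Since $\frac{d}{dt}(f\dot W)=-f\dot\theta^2W$, integration by parts gives $\cB(W,Z)=0$ and $\cB(W)=\mu[\langle\hW,W\rangle]=-2\mu\langle U_0,U_1\rangle$. As $\|U\|^2=r$, we get the exact identity
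\[
\int f\|\dot U\|^2=r\int f\dot\theta^2-2\mu\langle U_0,U_1\rangle+\cB(Z).
\]
The remaining terms of \eqref{eq:normal} are expanded by means of
\begin{align*}
f(H)-f(y)I&=f'h+\tfrac12f''h^2+\cO(\eta^3),\\
\dot U^*\dot U&=\dot\theta^2I+2\dot\theta\sym(\hW^*\dot Z)+\dot Z^*\dot Z+\cO(\eta^2),\\
\sum_{i,j}\kappa(x_i,x_j)|\dot H_{ij}|^2&=r\dot y^2+2\dot y\tr\dot h+(1+\cO(\eta))\|\dot h\|^2 .
\end{align*}
The last line holds because $\kappa(x,x)=1$ and $\dot yI$ is diagonal in every basis. By \eqref{eq:geodesic}, the first order terms $2\dot y\tr\dot h+f'\dot\theta^2\tr h$ integrate to $2[\dot y\tr h]$. With $\zeta=(\int\|\dot Z\|^2)^{1/2}$, we arrive at
\begin{multline}\label{eq:rough}
E=E_1-2\mu\langle U_0,U_1\rangle+\cB(Z)\\
+\int\Bigl(\|\dot h\|^2+\tfrac12f''\dot\theta^2\|h\|^2+2f'\dot\theta\langle h,\sym(\hW^*\dot Z)\rangle\Bigr)+\cO(\eta^3+\eta^2\zeta+\eta\zeta^2).
\end{multline}
Under the assumption of (a), \eqref{eq:wirtinger} and \eqref{eq:rough} give $\zeta^2=\cO(\eta^2+\eta\zeta+\eta\zeta^2)$. Hence $\zeta=\cO(\eta)$.

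For (b), put $p=\sym(W^*Z)$. The equation $U^*U=I$ says that $2p=I-W^*W-Z^*Z$, so $p=\cO(\eta^2)$ in $H^1$. Differentiating $b$ and $p$ gives
\begin{equation}\label{eq:bp}
\sym(\hW^*\dot Z)=\dot b+\dot\theta p,\qquad\sym(W^*\dot Z)=\dot p-\dot\theta b .
\end{equation}
The derivative of $\hW b$ is $\hW\dot b-\dot\theta Wb$. By \eqref{eq:WW} and \eqref{eq:bp},
\begin{align*}
\cB(\hW b)&=\int f\|\dot b\|^2+\cO(\eta^4),\\
\cB(\hW b,Z)&=\int f\bigl(\langle\dot b,\dot b+\dot\theta p\rangle-\dot\theta\langle b,\dot p-\dot\theta b\rangle-\dot\theta^2\|b\|^2\bigr)=\int f\|\dot b\|^2+\cO(\eta^3).
\end{align*}
Therefore $\cB(Z)=\cB(Z-\hW b)+\int f\|\dot b\|^2+\cO(\eta^3)$. Substituting this and \eqref{eq:bp} into \eqref{eq:rough} proves (b).
\end{proof}

\begin{theorem}[expansion of the distance]\label{thm:expansion}
Let $g$ be a natural metric satisfying one of \emph{(H1)--(H4)}, normalized as in Proposition~\ref{prop:reference}. For small $\eta$ and for $A,B$ as in \eqref{eq:data} and \eqref{eq:AB},
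\[
\dist_g^2(A,B)=E_1+\alpha_0\|h_0\|^2+\alpha_1\|h_1\|^2-2\max_{T\in\Un(r)}\bigl\{\gamma\langle h_0,T^*h_1T\rangle+\mu\re\tr(U_0^*VT)\bigr\}+\cO(\eta^3).
\]
\end{theorem}
\begin{proof}
We first prove the upper bound. Fix $T$, and form $W,\hW$ from $U_1=VT$. Let $(h^\circ,b^\circ)$ be the coordinatewise minimizer in \eqref{eq:coupling} for the boundary values $h_0$ and $T^*h_1T$. It is $\cO(\eta)$ in $C^1$. The curve $Y=W+\hW b^\circ$ joins $U_0$ to $VT$. By \eqref{eq:WW} we have $Y^*Y=I+\cO(\eta^2)$ in $C^1$, and
\[
Y^*\dot Y=-\dot\theta b^\circ+\dot\theta b^\circ+\cO(\eta^2)=\cO(\eta^2).
\]
So the curve of frames $\widetilde Y=Y(Y^*Y)^{-1/2}$ also satisfies $\widetilde Y^*\frac{d}{dt}\widetilde Y=\cO(\eta^2)$. Let $G$ solve $\dot G=-(\widetilde Y^*\frac{d}{dt}\widetilde Y)G$ with $G(0)=I$. Then $G$ is unitary, $G=I+\cO(\eta^2)$ in $C^1$, and $U=\widetilde YG$ is horizontal. Together with $H=yI+G^*h^\circ G$, it defines a curve from $A$ to $B$ with final frame $VT+\cO(\eta^2)$. For this curve, $h-h^\circ$, $b-b^\circ$ and $Z-\hW b$ are all $\cO(\eta^2)$ in $H^1$. By Lemma~\ref{lem:taylor}(b), its energy is
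\[
E_1-2\mu\re\tr(U_0^*VT)+\alpha_0\|h_0\|^2+\alpha_1\|h_1\|^2-2\gamma\langle h_0,T^*h_1T\rangle+\cO(\eta^3).
\]
This gives the upper bound.

In particular, for the lower bound it suffices to consider curves with $E\le E_1+\cO(\eta^2)$. By Lemmas~\ref{lem:local} and \ref{lem:taylor}(a), the formula of Lemma~\ref{lem:taylor}(b) applies to them. In that formula $\cB(Z-\hW b)\ge0$ by \eqref{eq:wirtinger}, and $Q(h,b)$ is bounded below by \eqref{eq:coupling} in each coordinate.
\end{proof}

If $\gamma$ were zero, the maximum in Theorem~\ref{thm:expansion} would be a multiple of a trace norm, as it is for the Bures--Wasserstein metric. We show next that any positive $\gamma$ makes it hard.

\section{NP-hardness}
\subsection{An optimization problem on the unitary group}
Let $\Lambda=\diag(1,2,\dots,r)$ and
\[
\Psi(X)=\max_{T\in\Un(r)}\Bigl\{\re\tr(XT)-\frac12\|\Lambda T-T\Lambda\|^2\Bigr\}.
\]
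As in \cite{Shu26}, we use a penalty that is invariant under sign changes to reach a discrete problem. We need a version that holds over both fields, has an inverse polynomial gap, and tolerates an unknown weight on the linear term. Let $\mc(\Gamma)$ denote the size of a maximum cut of a graph $\Gamma$.

\begin{lemma}\label{lem:cut}
Given a graph $\Gamma$ on $N$ vertices, one can construct in polynomial time an integer matrix $X_\Gamma=\cO(1)$ of size $r=3N$ such that for all small $s>0$,
\[
\Psi(sX_\Gamma)=s^2\nu(\Gamma)+\cO(s^3),\qquad\text{where}\quad0\le\nu(\Gamma)-48N^5-4\mc(\Gamma)\le1 .
\]
\end{lemma}
\begin{proof}
Let $X=\cO(1)$ be real with zero diagonal. The objective defining $\Psi(sX)$ depends only on the off-diagonal part $T'$ of $T$, and is at most $s\|X\|\|T'\|-\|T'\|^2/2$. It vanishes at $T=I$, so a maximizer has $T'=\cO(s)$. Since $T$ is unitary, it follows that $T=\diag(z)(I+K)+\cO(s^2)$, where $|z_i|=1$ and $K=\cO(s)$ is skew-Hermitian with zero diagonal. Conversely, each such pair $(z,K)$ is realized by $T=\diag(z)e^K$. Up to $\cO(s^3)$, the objective equals
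\[
\sum_{i<j}\Bigl(s\re\bigl((X_{ji}z_i-X_{ij}\bar z_j)K_{ij}\bigr)-(j-i)^2|K_{ij}|^2\Bigr).
\]
Maximizing over each $K_{ij}$ gives
\begin{equation}\label{eq:torus}
\Psi(sX)=s^2\max_{|z_i|=1}\ \sum_{i<j}\frac{|X_{ji}z_i-X_{ij}\bar z_j|^2}{4(j-i)^2}+\cO(s^3).
\end{equation}

We assign three indices $u_1,u_2,u_3$ to each vertex $u$, and put $M=2N^2$. If $i<j$ belong to the same vertex, we set $X_{ji}=-X_{ij}=2M(j-i)$. If $i<j$ are the first indices of two adjacent vertices, we set $X_{ji}=X_{ij}=2(j-i)$. All other entries of $X_\Gamma$ are zero. The sum in \eqref{eq:torus} becomes
\[
12M^2N-M^2\sum_uw_u^2+\sum_{\{u,u'\}\text{ edge}}|z_{u_1}-\bar z_{u'_1}|^2,\qquad w_u^2\coloneqq\sum_{1\le a<b\le3}|z_{u_a}-\bar z_{u_b}|^2 ,
\]
and we define $\nu(\Gamma)$ to be its maximum. Giving the three indices of each vertex a common sign shows that $\nu(\Gamma)\ge48N^5+4\mc(\Gamma)$.

For the converse, the chain $z_{u_1},\bar z_{u_2},z_{u_3},\bar z_{u_1}$ gives $|z_{u_1}-\bar z_{u_1}|\le\sqrt3\,w_u$. So $z_{u_1}$ is within $2w_u$ of a sign. An edge term equals $2-2\re(z_{u_1}z_{u'_1})$, and rounding to these signs changes it by at most $4w_u+4w_{u'}$. Hence
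\[
\nu(\Gamma)-48N^5-4\mc(\Gamma)\le N\max_{w\ge0}\,(4Nw-M^2w^2)=\frac{4N^3}{M^2}\le1 .\qedhere
\]
\end{proof}

\subsection{Hardness of Riemannian distances}
\begin{theorem}[hardness of Riemannian distances]\label{thm:main}
Let $g$ be a natural metric over $\mathbb R$ or $\mathbb C$ satisfying one of \emph{(H1)--(H4)}. There is a constant $a$, depending only on $g$, for which the following problem is NP-hard. Given $r$ and rational matrices $A,B,B'\in\Herm^+_{2r,r}$ with the promise
\[
|\dist_g(A,B)-\dist_g(A,B')|\ge r^{-a},
\]
decide which of the two distances is smaller. This remains true if both distances and all numerators and denominators are at most $r^a$, and the nonzero eigenvalues of each matrix are within a factor $2$ of each other.
\end{theorem}
\begin{proof}
It is NP-complete to decide whether $\mc(\Gamma_0)\ge k$, for a graph $\Gamma_0$ and a positive integer $k$ not exceeding its number of edges \cite{GJS76}. Let $\Gamma$ consist of two disjoint copies of $\Gamma_0$, and let $\Gamma'$ be a path with $2k-1$ edges. We add isolated vertices so that both have $N$ vertices. The difference $\mc(\Gamma)-\mc(\Gamma')$ is odd. So by Lemma~\ref{lem:cut}, $\nu(\Gamma)-\nu(\Gamma')$ is at least $3$ if $\mc(\Gamma_0)\ge k$, and at most $-3$ otherwise.

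Let $r=3N$ and take $\lambda_0,\lambda_1$ from Proposition~\ref{prop:reference}. The normalization there changes distances by a factor that is polynomially bounded above and below, so we may assume it. For integers $a_1,a_2$ to be chosen, put $\varepsilon=r^{-a_1}$, $\eta=r^{-a_2}$ and
\[
A=\begin{bmatrix}\lambda_0I+\eta\Lambda&0\\0&0\end{bmatrix},\qquad
B_\Gamma=Y(\lambda_1I+\eta\Lambda)Y^*,\qquad Y=\begin{bmatrix}\varepsilon\eta^2X_\Gamma\\I\end{bmatrix}.
\]
These matrices have the form \eqref{eq:AB} with $U_0=\left[\begin{smallmatrix}I\\0\end{smallmatrix}\right]$ and $V=Y(Y^*Y)^{-1/2}$. Since $Y^*Y=I+\cO(\eta^4)$, we have $U_0^*V=\varepsilon\eta^2X_\Gamma+\cO(\eta^4)$ and, using \eqref{eq:DK},
\[
h_j=\xi(\lambda_jI+\eta\Lambda)-y(j)I+\cO(\eta^4)=\eta\,\xi'(\lambda_j)\Lambda+\cO(\eta^2),\qquad j=0,1 .
\]
In particular, $h_0$ and $h_1$ are independent of the graph up to $\cO(\eta^4)$. Put $\gamma'=\gamma\,\xi'(\lambda_0)\xi'(\lambda_1)$ and $\beta=\mu/\gamma'$. These numbers are positive, and they and their inverses are $\cO(1)$. We apply Theorem~\ref{thm:expansion} with $r^C\eta$ in place of $\eta$. As $\langle\Lambda,T^*\Lambda T\rangle=\|\Lambda\|^2-\frac12\|\Lambda T-T\Lambda\|^2$, it gives
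\[
\dist_g^2(A,B_\Gamma)=c_0-2\gamma'\eta^2\,\Psi(\beta\varepsilon X_\Gamma)+\cO(\eta^3),
\]
with $c_0$ independent of the graph. By Lemma~\ref{lem:cut},
\[
\dist_g^2(A,B_{\Gamma'})-\dist_g^2(A,B_\Gamma)=2\gamma'\beta^2\varepsilon^2\eta^2\bigl(\nu(\Gamma)-\nu(\Gamma')+\cO(\varepsilon)+\cO(\eta/\varepsilon^2)\bigr).
\]
We choose first $a_1$ and then $a_2$ large, depending only on $g$, so that each error term has absolute value at most $1$. The sign of the left side then decides whether $\mc(\Gamma_0)\ge k$, and its absolute value is at least $r^{-C}$. Both distances are $\cO(1)$, so they too differ by at least $r^{-C}$. The bounds on entries and eigenvalues follow from the construction. The reduction uses only $\lambda_0,\lambda_1$ and the fixed integers $a_1,a_2$, so it runs in polynomial time and never evaluates $g$.
\end{proof}

\begin{corollary}\label{cor:main}
Suppose that $\mathrm P\ne\mathrm{NP}$, and let $g$ be a natural metric satisfying one of \emph{(H1)--(H4)}. No algorithm computes $\dist_g$ on rational matrices, to additive or relative error $\epsilon$, in time polynomial in the input size and $1/\epsilon$. This applies to the metrics of \cite{BS09} and \cite{VAV13}, and to every natural extension of the affine-invariant or the log-Euclidean metric.
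\end{corollary}

\subsection{Hardness of the geometric distance}
Let $A,B\in\Herm^+_{n,k}$ have exactly $l$ right principal angles, and let $C,D\in\Herm_k^{++}$ represent them with respect to principal vectors. Since $\delta$ is unitarily invariant, \cite[Definition~4.1]{LY23} reduces to
\begin{equation}\label{eq:GD}
\GD_{d,\delta}^2(A,B)=d^2(\im A,\im B)+\min_{T\in\Un(l)}\delta^2(C,\widetilde T^*D\widetilde T),\qquad\widetilde T=\diag(I_{k-l},T).
\end{equation}
In \cite[Proposition~4.5 and Algorithm~1]{LY23} a maximum appears in place of the minimum. Our result covers both versions.

\begin{theorem}[hardness of the geometric distance]\label{thm:GD}
There is a constant $a$ such that computing \eqref{eq:GD} to additive error $r^{-a}$ is NP-hard for rational $A,B\in\Herm^+_{3r,2r}$ with $r$ right principal angles. The same holds with a maximum in \eqref{eq:GD}.
\end{theorem}
\begin{proof}
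Let $\varepsilon$ and $\eta/\varepsilon^2$ be small inverse powers of $r$, and put
\[
M=\begin{bmatrix}0&I\\I&\Lambda\end{bmatrix},\qquad M'=\begin{bmatrix}0&Y\\Y^*&\Lambda\end{bmatrix},\qquad Y=\frac{\varepsilon}{2}X_\Gamma .
\]
Split the $3r$ coordinates into three equal blocks. Let $A$ be $C=I+\eta M$ placed on blocks $1,2$, and let $B$ be $D=I+\eta M'$ placed on blocks $1,3$. Then $d^2=r\pi^2/4$, and $\delta^2(C,\widetilde T^*D\widetilde T)=\eta^2\|M-\widetilde T^*M'\widetilde T\|^2+\cO(\eta^3)$. Moreover
\[
\min_T\|M-\widetilde T^*M'\widetilde T\|^2=\min_T\bigl(2\|I-YT\|^2+\|\Lambda T-T\Lambda\|^2\bigr)=2r+2\|Y\|^2-2\Psi(\varepsilon X_\Gamma).
\]
By Lemma~\ref{lem:cut}, a sufficiently accurate inverse polynomial approximation of \eqref{eq:GD} determines $\mc(\Gamma)$. For the version with a maximum, take $D=I-\eta M'$ and use
\[
\|M+\widetilde T^*M'\widetilde T\|^2=2\|M\|^2+2\|M'\|^2-\|M-\widetilde T^*M'\widetilde T\|^2 .\qedhere
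\]
\end{proof}

\section{A computable distance function}
Finally, we observe that the obstruction disappears once the distance is no longer required to be Riemannian. The construction is elementary. We identify PSD matrices that differ by zero padding. For $A\in\Herm^+_{n,r}$ and $B\in\Herm^+_{n,s}$, whose images have principal angles $\theta_i$, we put $\widehat A=A+I-P_A$ and
\[
\Delta(A,B)=\Bigl(\frac{\pi^2}{4}|r-s|+\sum_{i=1}^{\min\{r,s\}}\theta_i^2+\delta^2(\widehat A,\widehat B)\Bigr)^{1/2}.
\]

\begin{proposition}\label{prop:Delta}
The function $\Delta$ is a unitarily invariant distance function on PSD matrices of all sizes and ranks. On each $\Herm^+_{n,r}$ it is complete, it equals $d$ on orthogonal projections, and it equals $\delta$ on matrices with a common image. It also satisfies the additivity \eqref{eq:pythagoras}.
\end{proposition}
\begin{proof}
The first two terms form the square of the distance of Ye and Lim \cite{YL16} on subspaces of all dimensions. Zero padding appends an identity block to $\widehat A$ and $\widehat B$, so it does not change $\Delta$. The map $A\mapsto(\im A,\widehat A)$ is injective, and $\Delta$ is the pullback of a product distance under it. The image of $\Herm^+_{n,r}$ consists of the pairs $(\mathbb U,M)$ such that $M$ is the identity on $\mathbb U^\perp$. This set is closed in $\Gr(r,n)\times\Herm_n^{++}$, which gives completeness. The other assertions follow directly from the formula.
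\end{proof}

\begin{remark}
We record the limits of our results.
\begin{enumerate}
\item Completeness cannot be removed from (H3), (H4) or Theorem~\ref{thm:pythagoras}. The Bures--Wasserstein metric has a rational kernel and $\kappa\ge1/2$, and its squared distance is $\tr A+\tr B-2\|A^{1/2}B^{1/2}\|_1$ \cite{MA20}.
\item Theorem~\ref{thm:pythagoras} holds for every complete natural metric, but we have not proved Theorem~\ref{thm:main} in that generality. An exception would need $\inf f=0$, a kernel that is not semialgebraic, and a restriction to PD matrices that violates (H3).
\item Theorem~\ref{thm:main} concerns unbounded rank and inverse polynomial accuracy. It does not exclude efficient algorithms for bounded rank, or approximation within a constant factor.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}
\bibitem{Bhatia97} R.~Bhatia. \emph{Matrix Analysis}. Springer, 1997.
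\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BS09} S.~Bonnabel and R.~Sepulchre. Riemannian metric and geometric mean for positive semidefinite matrices of fixed rank. \emph{SIAM J. Matrix Anal. Appl.}, 31(3):1055--1070, 2009.
\bibitem{doCarmo} M.~P.~do Carmo. \emph{Riemannian Geometry}. Birkh\"auser, 1992.
\bibitem{Ekeland} I.~Ekeland. On the variational principle. \emph{J. Math. Anal. Appl.}, 47:324--353, 1974.
\bibitem{GJS76} M.~R.~Garey, D.~S.~Johnson, and L.~Stockmeyer. Some simplified NP-complete graph problems. \emph{Theoret. Comput. Sci.}, 1(3):237--267, 1976.
\bibitem{HP09} F.~Hiai and D.~Petz. Riemannian metrics on positive definite matrices related to means. \emph{Linear Algebra Appl.}, 430:3105--3130, 2009.
\bibitem{LLY} Z.~Lai, L.-H.~Lim, and K.~Ye. Grassmannian optimization is NP-hard. arXiv:2406.19377, 2024.
\bibitem{LY23} P.~Liu and K.~Ye. Bundle-based similarity measurement for positive semidefinite matrices. arXiv:2312.13721, 2023.
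\bibitem{MA20} E.~Massart and P.-A.~Absil. Quotient geometry with simple geodesics for the manifold of fixed-rank positive-semidefinite matrices. \emph{SIAM J. Matrix Anal. Appl.}, 41(1):171--198, 2020.
\bibitem{NXS} A.~M.~Neuman, Y.~Xie, and Q.~Sun. Restricted Riemannian geometry for positive semidefinite matrices. arXiv:2105.14691, 2021.
\bibitem{QZL05} L.~Qiu, Y.~Zhang, and C.-K.~Li. Unitarily invariant metrics on the Grassmann space. \emph{SIAM J. Matrix Anal. Appl.}, 27(2):507--531, 2005.
\bibitem{Shu26} K.~Shu. The unbalanced Procrustes problem is NP-hard. arXiv:2612.01913, 2026.
\bibitem{TP23} Y.~Thanwerdas and X.~Pennec. $O(n)$-invariant Riemannian metrics on SPD matrices. arXiv:2109.05768, 2021.
\bibitem{VAV13} B.~Vandereycken, P.-A.~Absil, and S.~Vandewalle. A Riemannian geometry with complete geodesics for the set of positive semidefinite matrices of fixed rank. \emph{IMA J. Numer. Anal.}, 33:481--514, 2013.
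\bibitem{WL26} R.~T.~Wang and L.-H.~Lim. No closed-form formula for Stiefel geodesics. arXiv:2610.37568, 2026.
\bibitem{YL16} K.~Ye and L.-H.~Lim. Schubert varieties and distances between subspaces of different dimensions. \emph{SIAM J. Matrix Anal. Appl.}, 37(3):1176--1197, 2016.
\bibitem{RankOne} \emph{A rank-one linear term makes orthogonal trace minimization NP-hard}. Preprint, arXiv:2612.06647, 2026.
\end{thebibliography}
\end{document}
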